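# The Modulus of Continuity of Evolutionary Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how far the run of an evolutionary algorithm can move when its fitness function is replaced by an approximation. For every optimizer built from rank-based or proportional selection, the largest possible Hellinger distance between the two runs, selections included, is given up to universal constants by one explicit expectation. The formula holds for every measurable objective, error tolerance and run length, and for arbitrary variation operators. It turns the known sufficient conditions for continuity into a necessary and sufficient one and yields sharp accuracy requirements for surrogates. For a real-coded genetic algorithm with full tournament selection, population size $K$ and $N$ offspring, an error $\varepsilon$ moves the evaluation history by $O(\varepsilon N\log K)$ in total variation when fitness has a bounded density. This order is attained in every dimension.

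**Categories and Subject Descriptors**

I.2.m [**Artificial Intelligence**]: Miscellaneous; G.3 [**Probability and Statistics**]

**Keywords**

Genetic algorithms, surrogate models, continuity, rank-based selection, Hellinger distance

## 1. INTRODUCTION AND MOTIVATION

Surrogate methods assume that an optimizer behaves similarly on similar objectives. Lockett and Miikkulainen [10] made this assumption a theorem. Their continuity results show that one step of a genetic algorithm with tournament selection is continuous in the objective at populations without fitness ties and can be discontinuous at ties, while proportional selection with a continuous modulating function is continuous. Lockett [9] extended such sufficient conditions to the optimization process and to performance criteria. These results give no rate. Later quantitative work gives conditions on rank correlation under which a surrogate preserves expected improvement [1], bounds selection errors by Kendall distance and transfers them to trajectories by coupling [2], and bounds running times under rare noise [11]. It does not determine the distance between the two runs at a given objective.

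This paper determines that distance and draws three conclusions. First, the modulus of continuity of an entire run is governed by a maximum-weight matching of the individuals whose order the error could reverse, or by a closed formula in the case of proportional selection (Theorem 5.2). The upper and lower bounds agree up to a universal factor for each individual optimizer and objective. Second, the points of continuity can be listed exactly (Corollaries 5.3 and 5.4). Third, the modulus can be evaluated for every rank-based rule under density assumptions (Theorem 6.2). For example, with large populations, tournaments of size three tolerate errors of order $N^{-1/2}$, whereas truncation tolerates only $N^{-1}$. For the tournament rule studied in [10], the sharp rate is obtained in the norm used there (Theorem 6.3).

## 2. THE APPROXIMATION PROBLEM

The search domain $X$ is a separable metric space. An *objective* is a Borel function $f:X\to\mathbb R$ to be minimized. A *tolerance* is a Borel function $\varepsilon:X\to[0,\infty)$, and a *surrogate* is an objective $g$ with $|g-f|\le\varepsilon$ everywhere.

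Probability measures are compared by the total variation norm $\|P-Q\|=\sup_A|P(A)-Q(A)|$ and by the Hellinger metric $H$, where
$$H^2(P,Q)=\tfrac12\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2=1-\int\sqrt{dP\,dQ}.$$
Neither distance increases under a measurable map, and [12]
$$H^2(P,Q)\le\|P-Q\|\le\sqrt2\,H(P,Q).\tag{1}$$
Consequently, for any measurable complex function $\chi$ with $|\chi|\le1$,
$$H^2(P,Q)\ge\tfrac18\Big|\int\chi\,dP-\int\chi\,dQ\Big|^2.\tag{2}$$
The minimum of two numbers is written $a\wedge b$. The notation $a\asymp b$ means that each side is at most a constant multiple of the other.

## 3. SELECTION-DRIVEN OPTIMIZERS

Crossover and mutation do not consult the objective. An approximation can therefore affect a run only through selection.

### 3.1 Selection Rules

A *pool* is a finite list $x_1,\dots,x_k$ of points, possibly with repetitions. Member $i$ *precedes* member $j$ under $f$ if $f(x_i)<f(x_j)$, or if the values are equal and $i>j$. This is the tie-breaking convention of [10]. The position of a member in this order is its *rank*, starting from 1.

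*Definition 1.* A *selection rule* chooses member $i$ with probability $p^f_i$. It is a *rank rule* if $p_i^f=w_{\operatorname{rank}(i)}$ for a probability vector $w_1\ge\dots\ge w_k$. It is a *proportional rule* if $p_i^f\propto u(f(x_i))$, where the *modulating function* $u$ is positive and nonincreasing on an interval containing all the values $f(x_i)\pm\varepsilon(x_i)$.

Three rank rules will serve as examples:

- *Truncation* is uniform on the best $\mu<k$ members.
- A *tournament of size* $s$ has $w_r=((k-r+1)^s-(k-r)^s)/k^s$.
- The *full tournament* of [10] has $w_r\propto(1-q)^r$, with $0<q<1$.

### 3.2 Runs and Records

*Definition 2.* A *selection-driven optimizer* generates a *record* $V_1,I_1,V_2,I_2,\dots$ as follows. The variable $V_n$ takes values in a standard Borel space, and its law given the earlier record does not depend on the objective. The record up to $V_n$ measurably determines a pool and a selection rule, again without reference to the objective. The index $I_n$ is then drawn by that rule from the distribution $p_n^f$. Evaluation points are measurable functions of the record.

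Let $P_f$ be the law of the record, $E_f$ its expectation, and $Q_f$ the law of the evaluation points alone. A run that stops is padded with pools of size one.

Pools may contain old individuals, so the definition covers elitism, archives and steady-state schemes. A pool of size two with $w=(1,0)$ performs a comparison. Thus it also covers every comparison-based method, including evolution strategies with adaptive mutation.

### 3.3 Example: Genetic Algorithms

In this paper a *genetic algorithm* acts on $\mathbb R^d$ or $\{0,1\}^d$ and produces populations $Z_0,\dots,Z_T$ of size $K\ge2$, with $T\ge1$. The number of offspring is $N=KT$.

The population $Z_0$ is obtained by mutating $K$ i.i.d. points. The members of $Z_{t+1}$ are generated independently given $Z_t$. For each one, $\nu\in\{1,2\}$ parents are drawn independently from $Z_t$ by a fixed selection rule. Each coordinate is copied from the parent named by an independent crossover mask, and the result is mutated. *Gaussian mutation* adds $\mathcal N(0,\sigma^2I)$ noise, and *Bernoulli mutation* flips each bit independently with probability $\alpha$. Here $Q_f$ is the law of $(Z_0,\dots,Z_T)$.

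## 4. SENSITIVITY OF SELECTION

Fix $f$, $\varepsilon$, a pool and a selection rule, and write $h(g)=H^2(p^f,p^g)$. This section defines a *sensitivity* $S\in[0,1]$ such that
$$h(g)\le8S\ \text{ for every surrogate }g,\qquad E_\xi\,h(f+\varepsilon\xi)\ge S/32.\tag{3}$$
Here $\xi$ assigns independent uniform signs to the distinct points of the pool. Random signs are a familiar device in minimax lower bounds [12]. The content of (3) is that they damage selection as much as the worst surrogate does, up to a constant. One surrogate can therefore attack all the selections of a run at once.

### 4.1 Rank Rules

*Definition 3.* Suppose $i$ precedes $j$ under $f$. The pair $(i,j)$ is *reversible* if $x_i\ne x_j$ and $j$ would precede $i$ if their values were $f(x_j)-\varepsilon(x_j)$ and $f(x_i)+\varepsilon(x_i)$. The sensitivity of a rank rule is
$$S=\max_M\sum_{(i,j)\in M}\Big(\sqrt{p_i^f}-\sqrt{p_j^f}\Big)^2,$$
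where $M$ ranges over matchings, i.e. sets of disjoint pairs, of reversible pairs.

Matchings of violated pairs are used to measure distance from monotonicity in property testing [3, 4]. The upper bound below adapts that idea.

**LEMMA 4.1.** *Every rank rule satisfies (3).*

PROOF. Let $g$ be a surrogate. List the members in their order under $g$, and let $v_r$ be the value of $\sqrt{p^f}$ at the $r$-th member. The nonincreasing rearrangement of $v$ is $v^*=(\sqrt{w_r})_r$, so $h(g)=\frac12\|v-v^*\|_2^2$.

Call positions $r<s$ *violated* if $v_r<v_s$. The corresponding members are ordered oppositely by $f$ and $g$. They are distinct points, since copies of a point are always ordered by index. As $|g-f|\le\varepsilon$, they form a reversible pair.

Build a matching greedily, always choosing a violated pair of unmatched positions with the largest gap $v_s-v_r$, until none remains. Let $e_r$ be the gap of the chosen pair containing $r$, or zero if $r$ is unmatched. Then $\sum_r e_r^2\le2S$. Moreover,
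$$v_s-v_r\le e_r+e_s\quad\text{for all }r\le s,$$
because a violated pair was still available when the first of its positions was matched.

The sequence $z_r=\max_{s\ge r}(v_s-e_s)$ is therefore nonincreasing and satisfies $|z_r-v_r|\le e_r$. The rearrangement inequality gives $\|z-v^*\|_2\le\|z-v\|_2$. Hence $\|v-v^*\|_2\le2\|e\|_2$, and $h(g)\le4S$.

For the lower bound, take $(i,j)$ in an optimal matching and let $g=f+\varepsilon\xi$. With probability $1/4$, $\xi(x_i)=1$ and $\xi(x_j)=-1$. In that case $p_j^g\ge p_i^g$, so
$$0\le\sqrt{p_i^f}-\sqrt{p_j^f}\le\Big(\sqrt{p_i^f}-\sqrt{p_i^g}\Big)+\Big(\sqrt{p_j^g}-\sqrt{p_j^f}\Big).$$
The squares of the two terms on the right add up to at least half the weight of the pair. Summing over the matching gives $E_\xi h(g)\ge S/16$. □

### 4.2 Proportional Rules

*Definition 4.* Put $a_i=\sqrt{u(f(x_i)+\varepsilon(x_i))}$, $b_i=\sqrt{u(f(x_i)-\varepsilon(x_i))}$ and $c=\sum_i a_ib_i$. The sensitivity of a proportional rule is $S=1\wedge R$, where
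$$R=c^{-2}\sum_{i<j,\ x_i\ne x_j}(b_ib_j-a_ia_j)^2.$$

For example, if $u(y)=e^{-\beta y}$ and $\varepsilon$ is constant, then $R$ is $2\sinh^2(\beta\varepsilon)$ times the probability that two independent selections return different points.

**LEMMA 4.2.** *Every proportional rule satisfies (3).*

PROOF. Let $\pi_i=a_ib_i/c$ and $\rho_i=\sqrt{b_i/a_i}$. For a surrogate $g$, write $u(g(x_i))=a_ib_ir_i^2$ with $r_i\in[1/\rho_i,\rho_i]$. Then
$$H^2(\pi,p^g)\le1-\frac{(\sum_i\pi_ir_i)^2}{\sum_i\pi_ir_i^2}=\min_\lambda\sum_i\pi_i(1-\lambda r_i)^2\le\sum_{i,j}\pi_i\pi_j\Big(1-\frac{r_i}{r_j}\Big)^2.$$
The last step averages over the choices $\lambda=1/r_j$. Terms with $x_i=x_j$ vanish. For the others,
$$\Big|1-\frac{r_i}{r_j}\Big|\le\rho_i\rho_j-\frac1{\rho_i\rho_j}=\frac{b_ib_j-a_ia_j}{c\sqrt{\pi_i\pi_j}}.$$
Thus $H^2(\pi,p^g)\le2R$. The same bound holds for $f$, so the triangle inequality gives $h(g)\le 1\wedge8R\le8S$.

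For the lower bound, let $v_i^\pm=\sqrt{u(f(x_i)\pm\varepsilon(x_i)\xi(x_i))}$, with selection distributions $p^\pm$. Since $\sum_iv_i^+v_i^-=c$, Lagrange's identity gives
$$H^2(p^+,p^-)=1-(1+R_\xi)^{-1/2},\qquad R_\xi=c^{-2}\sum_{i<j}(v_i^+v_j^--v_j^+v_i^-)^2.$$
A summand is zero if $x_i=x_j$. Otherwise it equals $(b_ib_j-a_ia_j)^2$ when the signs differ, and $(a_ib_j-a_jb_i)^2$, which is no larger, when they agree. Hence $R_\xi\le R$ and $E_\xi R_\xi\ge R/2$, so
$$E_\xi H^2(p^+,p^-)\ge E_\xi\frac{R_\xi}{2(1+R_\xi)}\ge\frac{R}{4(1+R)}\ge\frac S8.$$
Finally, $H^2(p^+,p^-)\le2h(f+\varepsilon\xi)+2h(f-\varepsilon\xi)$, and $\xi$ and $-\xi$ have the same law. □

## 5. CONTINUITY OF RUNS

### 5.1 From Steps to Runs

The next lemma belongs to the theory of Hellinger processes [6, Chapters IV and V] and is not claimed as new. Related subadditivity bounds appear in [5, 7]. A proof of the form needed here is included.

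**LEMMA 5.1.** *Let $P,P'$ be laws of a sequence whose $n$-th term has conditional densities $p_n,p_n'$ given the past, with respect to a common kernel. Put $h_n=H^2(p_n,p_n')$ and $a=E_P[1\wedge\sum_nh_n]$. Then*
$$a/10\le H^2(P,P')\le22a.$$

PROOF. By martingale and monotone convergence, it suffices to treat sequences of finite length $\ell$. Work under $P$. Let $A_n=\sum_{k\le n}h_k$, and let $Y_n=\prod_{k\le n}\sqrt{p_k'/p_k}$, evaluated along the sequence. Then $E[Y_n\mid\text{past}]=Y_{n-1}(1-h_n)$, and $Y_n^2$ is a supermartingale. For a stopping time $\tau\le\ell$, it follows that
$$D_\tau:=1-EY_\tau=E\sum_{n\le\tau}Y_{n-1}h_n\le D_\ell=H^2(P,P'),\qquad E(Y_\tau-1)^2\le2D_\tau.$$

First stop when $Y_n\le1/2$, or at $\ell$. Then $EA_\tau\le2D_\ell$, and $P(\tau<\ell)\le8D_\ell$ by Markov's inequality. Thus $a\le10D_\ell$.

Next stop when $Y_n\ge2$ or $A_n\ge1$, or at $\ell$. Now $A_\tau\le2(1\wedge A_\ell)$, so $D_\tau\le2EA_\tau\le4a$. Since $y\le2(y-1)^2$ for $y\ge2$,
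$$D_\ell-D_\tau\le E[Y_\tau;\tau<\ell]\le2E(Y_\tau-1)^2+2P(A_\ell\ge1)\le4D_\tau+2a.$$
Hence $D_\ell\le22a$. □

### 5.2 The Modulus of Continuity

Let $S_n$ be the sensitivity of the $n$-th selection, and define
$$\Lambda(f,\varepsilon)=E_f\Big[1\wedge\sum_nS_n\Big].$$
This quantity involves only runs on $f$. The main theorem identifies it as the modulus of continuity at $f$.

**THEOREM 5.2.** *For every selection-driven optimizer, objective $f$ and tolerance $\varepsilon$,*
$$\frac{\Lambda(f,\varepsilon)}{2560}\ \le\ \sup_{|g-f|\le\varepsilon}H^2(P_f,P_g)\ \le\ 176\,\Lambda(f,\varepsilon).$$
*The lower bound remains true if the supremum is restricted to $g=f+\varepsilon\xi$ with $\xi:X\to[-1,1]$ continuous. In particular,*
$$\Lambda/2560\le\sup_g\|P_f-P_g\|\le19\sqrt\Lambda,\qquad \sup_g\|Q_f-Q_g\|\le19\sqrt\Lambda.$$

PROOF. Let $h_n(g)=H^2(p_n^f,p_n^g)$ and $a(g)=E_f[1\wedge\sum_nh_n(g)]$. The steps $V_n$ contribute nothing in Lemma 5.1, so $a(g)/10\le H^2(P_f,P_g)\le22a(g)$. By (3), $a(g)\le8\Lambda$, which proves the upper bound.

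For the lower bound, consider the finite partition of $X$ generated by the first $j$ sets of a countable base. Let $\xi_j$ assign independent uniform signs to its cells. Fix a record and a length $\ell$, and put
$$A=\sum_{n\le\ell}h_n(f+\varepsilon\xi_j),\qquad B=\sum_{n\le\ell}S_n.$$
For large $j$, the partition separates all distinct points in the first $\ell$ pools. Then (3) gives $A\le8B$ and $E_{\xi_j}A\ge B/32$. If $B>0$, concavity yields
$$E_{\xi_j}[1\wedge A]\ge\frac{E_{\xi_j}A}{8B}(1\wedge8B)\ge\frac{1\wedge B}{256}.$$
No independence between pools is used, so points may recur.

The measure $P_f$ does not depend on the signs. Fubini's theorem and Fatou's lemma, followed by $\ell\to\infty$, give
$$\sup_\xi a(f+\varepsilon\xi)\ge\Lambda/256,$$
where $\xi$ ranges over Borel functions with values $\pm1$.

It remains to make such a $\xi$ continuous. Write $x_{n,i}$ for member $i$ of pool $n$, and define the finite measure
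$$\lambda(C)=\sum_{n,i}2^{-n-i}P_f(x_{n,i}\text{ exists and lies in }C).$$
Inner regularity by closed sets and Urysohn's lemma give continuous $\xi^{(k)}:X\to[-1,1]$ with $\lambda(\xi^{(k)}\ne\xi)\le2^{-k}$. By the Borel–Cantelli lemma, almost surely $\xi^{(k)}$ agrees with $\xi$ on each fixed pool for all large $k$. Fatou's lemma gives $\liminf_k a(f+\varepsilon\xi^{(k)})\ge a(f+\varepsilon\xi)$.

The final assertions follow from (1). □

### 5.3 When Is a Run Continuous?

Call a pool *critical* if it is used with a rank rule and contains two distinct points with equal fitness but different selection probabilities.

**COROLLARY 5.3.** *Suppose that, $P_f$-almost surely, only finitely many pools have more than one member, and that all modulating functions are positive, nonincreasing and continuous on $\mathbb R$. The following are equivalent:*

1. *$\|P_{g_j}-P_f\|\to0$ whenever $g_j\to f$ pointwise.*
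2. *$\|P_{g_j}-P_f\|\to0$ whenever $g_j\to f$ uniformly.*
3. *$P_f$-almost surely, no pool is critical.*

PROOF. Clearly 1 implies 2. A tied pair of distinct points is reversible for every constant $\varepsilon>0$. If 3 fails, then $\inf_{\varepsilon>0}\Lambda(f,\varepsilon)>0$, so 2 fails by Theorem 5.2.

Assume 3, let $g_j\to f$ pointwise, and fix a noncritical pool with a rank rule. For large $j$, the function $g_j$ preserves every strict inequality of $f$ on the pool, so ranks change only within classes of equal fitness. A class made of copies of one point keeps its order. In any other class, all selection probabilities are equal. Hence $h_n(g_j)=0$ eventually. For a proportional rule, $h_n(g_j)\to0$ by continuity. Dominated convergence and Lemma 5.1 give 1. □

The discontinuity in [10, Theorem 8.12] comes from changing $f$ at a single point, which a run with Gaussian mutation almost surely never visits. The next corollary shows that plateaus do cause discontinuities of the evaluation history itself.

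**COROLLARY 5.4.** *Consider a genetic algorithm with Gaussian mutation and a rank rule with $w_1>w_K$. The map $g\mapsto Q_g$ is continuous at $f$ in total variation, along either pointwise or uniformly convergent sequences, if and only if every level set of $f$ has Lebesgue measure zero.*

PROOF. If the level sets are null, ties have probability zero and Corollary 5.3 applies.

Suppose a level set has positive measure. With positive probability, $Z_0=(x_1,\dots,x_K)$ lies in that set and its first coordinates satisfy $x_1^{(1)}<\dots<x_K^{(1)}$. On this event, $g(x)=f(x)+\epsilon\arctan x^{(1)}$ exactly reverses the ranking, for every $\epsilon>0$. The mean first coordinate of a child changes by
$$\sum_{i\le K/2}(w_i-w_{K+1-i})\big(x^{(1)}_{K+1-i}-x^{(1)}_i\big)>0.$$
The two conditional laws of a child therefore differ on this event, and neither depends on $\epsilon$. Thus $\|Q_f-Q_g\|$ stays bounded away from zero as $\epsilon\to0$. □

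## 6. GENETIC ALGORITHMS

### 6.1 Hiding the Parents

The lower bound in Theorem 5.2 concerns the record, which names the selected individuals. It cannot hold for $Q_f$ without some assumption, since mutation might erase all trace of the parent. For standard operators, a dimension logarithmic in $N$ is enough.

**THEOREM 6.1.** *Consider a genetic algorithm with uniform crossover or no crossover. Let $\gamma=e^{-1/2}$ for Gaussian mutation and $\gamma=1-2\alpha$ for Bernoulli mutation. Put $\kappa=\gamma^2(1-\gamma^2)/16$ and $\eta=NK^4e^{-\kappa d}$. For every $f$ and $\varepsilon$,*
$$\frac{\Lambda(f,\varepsilon)}{5120}-4\eta\le\sup_{|g-f|\le\varepsilon}H^2(Q_f,Q_g)\le176\,\Lambda(f,\varepsilon).$$

PROOF. Given a population $x_1,\dots,x_K$ and a multiset $J$ of $\nu$ parent indices, the law $F_J$ of the child is a product over coordinates. On one coordinate, let $\chi(y)=e^{\mathrm iy/\sigma}$ in the Gaussian case and $\chi(y)=(-1)^y$ in the Bernoulli case. Mutating a fixed value $y$ gives $\chi$ mean $\gamma\chi(y)$ and variance $1-\gamma^2$.

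Fix $J\ne J'$, and let $n_i$ be the difference of their multiplicities at $i$, so that $\sum_i n_i^2\ge2$. In coordinate $k$, the means of $\chi$ under $F_J$ and $F_{J'}$ differ by $(\gamma/\nu)\sum_in_i\chi(x_i^{(k)})$.

Condition on the population as it was before mutation. All the $x_i^{(k)}$ are then independent, so this difference has mean square at least $\gamma^2(1-\gamma^2)/2$. By (2), the expected squared Hellinger distance in each coordinate is at least $\kappa$. Independence of the coordinates gives, for any objective,
$$E\int\sqrt{dF_J\,dF_{J'}}\le(1-\kappa)^d.$$

Estimate the parents of each child by maximum likelihood. Given the population and the true $J$, the chance of choosing $J'$ is at most $\int\sqrt{dF_J\,dF_{J'}}$. There are at most $K^4$ pairs $(J,J')$ and $N$ children. Hence one function of the populations recovers all parent multisets with probability at least $1-\eta$, under every objective.

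The likelihood of the record depends on the objective only through $\prod_np_n^f(I_n)$. This product is a function of the populations and the parent multisets, so passing to these data preserves $H(P_f,P_g)$. By (1), replacing the multisets by their estimates moves each law by at most $\sqrt\eta$ in $H$. Therefore
$$H(Q_f,Q_g)\le H(P_f,P_g)\le H(Q_f,Q_g)+2\sqrt\eta.$$
Squaring and applying Theorem 5.2 completes the proof. □

### 6.2 How Accurate Must a Surrogate Be?

Given the earlier populations, the members of a population are i.i.d. Call $f$ *$L$-diffuse* if their fitness always has a conditional density bounded by $L$. Call it *$(L,\theta)$-regular* if, in addition, this density is at least $\theta L>0$ on an interval and vanishes outside it.

Under Gaussian mutation, every nonconstant linear function is diffuse, as is $\|x\|^2$ for $d\ge2$. The function $\operatorname{dist}(x^{(1)},\mathbb Z)$ is regular with constants depending only on $\sigma$, because a wrapped Gaussian density is bounded above and away from zero.

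From now on the tolerance is constant, and $\delta=2L\varepsilon\in(0,1/4]$. For a rank rule, define
$$\psi(i,j)=1\wedge K\big(\sqrt{w_i}-\sqrt{w_j}\big)^2,\qquad G(k)=\sum_{r=1}^{K-k}\psi(r,r+k),$$
$$m=\lceil K\delta\rceil,\qquad\Omega=(1\wedge K\delta)\,G(m).$$
Note that $m\le K/2$.

**THEOREM 6.2.** *For a genetic algorithm with any rank rule, $\Lambda(f,\varepsilon)\le96\,T\Omega$ if $f$ is $L$-diffuse. If $f$ is $(L,\theta)$-regular, then $\Lambda(f,\varepsilon)\asymp1\wedge T\Omega$, with constants depending only on $\theta$. For the standard rules, $1\wedge T\Omega\asymp1\wedge\Phi$ with $\Phi$ as follows, the constants depending only on $s$ or $q$.*

| Selection rule | $\Phi$ |
|---|---|
| Tournament of size $s\ge3$ | $T\delta+N\delta^2$ |
| Tournament of size $2$ | $(T\delta+N\delta^2)\log(K\wedge\delta^{-1})$ |
| Truncation | $N\delta$ |
| Full tournament | $N\delta\log K$ |

PROOF. Let $Y_t=1\wedge KS(Z_t)$, where $S(Z_t)$ is the sensitivity of the pool $Z_t$. Each pool is used $\nu K$ times, so $\Lambda$ lies between $E_f[1\wedge\sum_{t<T}Y_t]$ and twice this quantity.

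Condition on the earlier populations and label the members of $Z_t$ by rank. Applying the distribution function of fitness gives uniform order statistics $U_1<\dots<U_K$, for which
$$P(U_{r+k}-U_r\le y)=P(\operatorname{Bin}(K,y)\ge k).\tag{4}$$
If $b$ intervals $[i_a,j_a]$ of ranks cover $[i,j]$, then monotonicity of $w$ and the Cauchy–Schwarz inequality give
$$\psi(i,j)\le b\sum_{a=1}^b\psi(i_a,j_a).\tag{5}$$

*Upper bound.* Put $e_r=\psi(r,r+m)$ for $1\le r\le K-m$, and $e_r=0$ otherwise. The variable $Y_t$ is at most the sum of $\psi(i,j)$ over an optimal matching. For a matched pair $i<j$ with $b=\lceil(j-i)/m\rceil$,
$$\psi(i,j)\le b\,(e_i+e_{i+m}+\dots+e_{i+(b-1)m})+b\,e_{j-m}.$$
For $b\ge2$ this follows from (5), using $b-1$ consecutive intervals of length $m$ starting at $i$ together with $[j-m,j]$. For $b=1$, one of $[i,i+m]$ and $[j-m,j]$ lies in $[1,K]$, because $m\le K/2$.

Reversibility implies $U_j-U_i\le\delta$. With $\ell=(b-1)m+1$, it follows that $U_{i+\ell}-U_i\le\delta$ and $U_j-U_{j-\ell}\le\delta$. Charge the first term above to $(i,b)$ on the first event, and the second term to $(j,b)$ on the second. Nothing is charged twice, since the pairs are disjoint.

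By (4), each event has probability $P(\lceil B/m\rceil\ge b)$, where $B\sim\operatorname{Bin}(K,\delta)$. Therefore
$$EY_t\le G(m)\sum_{b\ge1}b(b+1)P(\lceil B/m\rceil\ge b)\le2G(m)\,E\lceil B/m\rceil^3\le48\,\Omega.$$
The last step uses $EB^3\le K\delta+3(K\delta)^2+(K\delta)^3$, separately for $K\delta\le1$ and $K\delta>1$. Summing over $t$ proves the upper bound.

*Lower bound.* Let $\lambda=K\theta\delta$ and $k=\max(1,\lfloor\lambda\rfloor)$. Then $k\le m$ and $\lceil m/k\rceil\le4/\theta$. Cover each interval of length $m$ by $\lceil m/k\rceil$ subintervals of length $k$ at fixed offsets. Summing (5) gives $G(k)\ge\theta^2G(m)/16$.

By regularity, $U_{r+k}-U_r<\theta\delta$ forces a fitness gap below $2\varepsilon$, so that pair is reversible. The pairs $(r,r+k)$ split into two matchings. Thus $Y_t\ge(1\wedge W)/2$, where
$$W=\sum_r\psi(r,r+k)\,\mathbf 1\{U_{r+k}-U_r<\theta\delta\}.$$
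If $\lambda\ge1$, each indicator has mean at least $1/2$, since a binomial median is at least the integer part of the mean [8]. As $W\le G(k)$, concavity gives $E[1\wedge W]\ge(1\wedge G(k))/2$.

If $\lambda<1$, then $k=1$. The indicators of short spacings are negatively correlated, because two spacings both exceed $y$ with probability $(1-2y)_+^K\le(1-y)^{2K}$. Any combination $W$ of them with coefficients in $[0,1]$ therefore has $EW^2\le EW+(EW)^2$. When $EW>0$, Cauchy–Schwarz gives
$$E[1\wedge W]\ge E\frac W{1+W}\ge\frac{(EW)^2}{EW+EW^2}\ge\frac{1\wedge EW}{3}.\tag{6}$$
Here $EW=(1-(1-\theta\delta)^K)G(1)\ge\lambda G(1)/2$.

In both cases the conditional mean of $Y_t$ is at least $y=c_\theta(1\wedge\Omega)$, for some $c_\theta>0$. Successive conditioning yields
$$E_f\Big[1\wedge\sum_{t<T}Y_t\Big]\ge1-E_f\prod_{t<T}(1-Y_t)\ge1-(1-y)^T\ge\frac{1\wedge Ty}2.\tag{7}$$

*The table.* For a tournament of size $s\ge2$, the function $y\mapsto\sqrt{(y+1)^s-y^s}$ has derivative of order $(y+1)^{(s-3)/2}$ on $[0,\infty)$. Since $Kw_r\le s$, the cap in $\psi$ affects only constants. Hence
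$$G(m)\asymp m^2K^{1-s}\sum_{n=m}^{K-1}n^{s-3}.$$
This has order $m^2/K$ for $s\ge3$ and $(m^2/K)\log(K/m)$ for $s=2$. Also $(1\wedge K\delta)m^2/K\asymp\delta+K\delta^2$.

For truncation, $G(1)=1$ and $G(m)\ge1$. For the full tournament, $G(1)\asymp\sum_{r<K}(1\wedge K(1-q)^r)\asymp\log K$, and $G(m)\ge\psi(1,2)$ is bounded below. The last two rows follow by separating the cases $K\delta\le1$ and $K\delta>1$. □

On regular objectives, all surrogates therefore give asymptotically indistinguishable records exactly when $\Phi\to0$. For $s\ge3$ and $K\ge T$, the condition is $\delta=o(N^{-1/2})$. A union bound that requires every individual tournament to keep its winner would ask for $\delta=o(N^{-1})$.

### 6.3 The Full Tournament in Total Variation

For the selection rule of [10], the sharp rate holds for the evaluation points alone, in total variation, with no condition on the dimension.

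**THEOREM 6.3.** *Consider a genetic algorithm on $\mathbb R^d$, $d\ge1$, with full tournament selection, any crossover mask and Gaussian mutation. If $f$ is $L$-diffuse, then*
$$\sup_{|g-f|\le\varepsilon}\|Q_f-Q_g\|\le C_q\,(1\wedge N\delta\log K).$$
*Let $\zeta\sim\mathcal N(0,I)$. Suppose there is an interval such that, for every $x$, the density of $f(x+\sigma\zeta)$ lies between $\theta L>0$ and $L$ on that interval and vanishes elsewhere. Then also*
$$\sup_{|g-f|\le\varepsilon}\|Q_f-Q_g\|\ge c_{q,\theta}\,(1\wedge N\delta\log K),\qquad c_{q,\theta}>0.$$

The second hypothesis implies regularity. It holds for $\operatorname{dist}(x^{(1)},\mathbb Z)$ in every dimension.

PROOF. *Upper bound.* Let $r$ be the first rank whose fitness gap to the next is at most $2\varepsilon$. All better members keep their ranks, so $\|p^f-p^g\|\le\sum_{j\ge r}w_j\le(1-q)^{r-1}$. If there is no such rank, then $p^f=p^g$. By (4), each gap is this small with probability at most $K\delta$. Coupling the runs one generation at a time gives
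$$\|Q_f-Q_g\|\le TK\delta\sum_r\big(1\wedge2K(1-q)^{r-1}\big)\le C_qN\delta\log K.$$

*Lower bound.* Below, $c$ denotes positive constants depending only on $q$ and $\theta$.

The first step is to show that fitness does not determine position. Let $F=f(x+\sigma\zeta)$ and $z=\zeta^{(1)}$. Shifting the Gaussian mean shows that $E[e^{sz-s^2/2}\mid F]$ is a ratio of two of the assumed densities. It therefore lies in $[\theta,1/\theta]$ for each real $s$.

Choose $s>0$ with $\theta e^{s^2/2}\ge e^s+2$, and then $A\ge1$ with $e^{2s^2-sA}\le\theta$. In $E[e^{sz}\mid F]$, the event $z<1$ contributes at most $e^s$. The event $z>A$ contributes at most $e^{-sA}E[e^{2sz}\mid F]\le1$. Hence
$$P(1\le z\le A\mid F)\ge e^{-sA},$$
and the same holds for $-z$.

Set $\chi(y)=\exp(\mathrm iy^{(1)}/(A\sigma))$. Two conditionally independent copies $\chi',\chi''$ of $\chi(x+\sigma\zeta)$ given $F$ then satisfy $E[|\chi'-\chi''|^2\mid F]\ge c$. For any complex $a$ and real $\Delta$,
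$$2(1\wedge K|a+\Delta\chi'|^2)+2(1\wedge K|a+\Delta\chi''|^2)\ge\tfrac14|\chi'-\chi''|^2(1\wedge K\Delta^2).$$
Therefore
$$E\big[1\wedge K|a+\Delta\chi'|^2\mid F\big]\ge c\,(1\wedge K\Delta^2).\tag{8}$$

Now apply Lemma 5.1 to $Q_f$ and $Q_g$, with whole populations as steps. Write $Z_t=(x_1,\dots,x_K)$ and $\Delta_i=p_i^f-p_i^g$. A child copies its first coordinate from one parent, so under $f$ its mean value of $\chi$ is $e^{-1/(2A^2)}\sum_ip_i^f\chi(x_i)$. Squared Hellinger distance $h$ for one child becomes $1-(1-h)^K\ge(1\wedge Kh)/2$ for $K$ independent children. By (2), the distance for the next population satisfies
$$h_t\ge c\,\Big(1\wedge K\Big|\sum_i\Delta_i\chi(x_i)\Big|^2\Big).$$

Take $g=f+\varepsilon\xi_j$ as in Theorem 5.2. All points of the run are almost surely distinct. By dominated convergence as $j\to\infty$, it suffices to bound $E_f[1\wedge\sum_th_t]$ when each individual carries an independent uniform sign.

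Condition on the past, on the members of $Z_t$ before mutation, and on their fitness values and signs. The $\Delta_i$ are then fixed, while the $x_i$ remain independent. Applying (8) to a member with the largest $|\Delta_i|$ bounds the conditional mean of $h_t$ below by $c(1\wedge K\max_i\Delta_i^2)$.

Let $r_0$ be the largest $r\le K-1$ with $K(1-q)^{2(r-1)}\ge1$, so that $r_0\asymp\log K$. If the members of ranks $r$ and $r+1$ are reversed for some $r\le r_0$, then
$$\max_i|\Delta_i|\ge\frac{w_r-w_{r+1}}2\ge\frac{q^2}{2\sqrt K}.$$
By (6), given the past, one of these $r_0$ pairs has $U_{r+1}-U_r<\theta\delta$ with probability at least $c(1\wedge r_0K\delta)$. The signs reverse the first such pair with probability at least $1/4$. Thus
$$E[h_t\mid\text{past}]\ge c\,(1\wedge K\delta\log K).$$
The argument of (7), Lemma 5.1 and (1) complete the proof. □

## 7. DISCUSSION AND FUTURE WORK

The roles of $f$ and $g$ in Theorem 5.2 can be exchanged. If a surrogate $g$ comes with valid error bars $\varepsilon$, then $\Lambda(g,\varepsilon)$ can be estimated from runs on $g$ alone. It bounds the distance to the run on the unknown true objective. By the lower bound, no guarantee on the Hellinger distance between records that uses only these error bars can be better by more than a constant factor.

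The results have limits. The constants have not been optimized. The general modulus is sharp in Hellinger distance, so it decides exactly when total variation tends to zero but fixes its rate only up to the square root in (1). In low dimension, the modulus for evaluation points alone has been determined only in the setting of Theorem 6.3. That question remains open for the other selection rules, and continuity in trajectories has not been addressed.

## 8. CONCLUSION

An evolutionary algorithm is sensitive to approximation to the extent that its run accumulates selections that the error could alter. The quantity $\Lambda$ measures this accumulation up to universal constants, at every objective and tolerance. It identifies where runs are continuous and how accurate a surrogate must be to reproduce them.
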